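\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\numberwithin{equation}{section}

\begin{document}

\title{Two-dimensional Optimal Stopping of Homogeneous Payoffs under Drift and Covariance Ambiguity:\\ Arbitrary Discount Rates and an Existence Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Timing problems under ambiguity are usually solved by finding the worst case prior and stopping optimally under it. We determine when this works for two factors and a non-negative payoff that is homogeneous of degree one. Drifts and covariances range over compact sets which may depend on the ratio of the factors, subject to ellipticity and growth bounds. For every real discount rate and every Borel payoff of this type we give a formula for the value and, when it is finite, a worst case feedback valid for all initial states. For upper semicontinuous payoffs with finite value we give a necessary and sufficient condition for an optimal stopping time to exist. The usual procedure can fail for the exchange option when the discount rate is below the growth rates of the factors. Under drift ambiguity there may be no optimal stopping time. Under correlation ambiguity first entrance into the stopping region may be suboptimal while a rule that monitors the realized correlation is optimal.
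\end{abstract}

\section{Introduction}

When an exercise payoff is homogeneous in two factors, one factor can serve as numeraire, and its growth rate is then subtracted from the discount rate. An ambiguity averse decision maker therefore does not know the effective discount rate, and may not even know its sign. If this rate can be negative, the distant future need not be negligible, and a policy that is best against the worst case prior may do badly against another prior. The aim of this paper is to solve the two-factor problem without restricting the discount rate and to find out exactly when this happens.

The multiple priors criterion goes back to \citet{GS}. Its continuous time form is due to \citet{CE} for drifts; see \citet{EJ} for volatilities. \citet{NO} applied it to irreversible investment, and \citet{Ri} and \citet{CR} developed the associated theory of optimal stopping. Under volatility ambiguity and with a finite horizon, \citet{NZ} and \citet{BY} proved under regularity conditions that it is optimal to stop when the value first meets the payoff. Explicit solutions are known mainly in one dimension. \citet{KSu} treated controlled diffusions on a bounded interval. \citet{Chr} expressed the value under drift ambiguity and positive discounting as the lower envelope of a family of generalized harmonic functions. \citet{KM} obtained an envelope formula for undiscounted absorbed Brownian motion under more general nonlinear expectations. Without ambiguity, \citet{BDS12,BDS15} showed that a negative effective discount rate can split the continuation region in two.

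Our starting point is \citet{AC}, who consider two independent geometric Brownian motions with drifts in $[\mu_X-\kappa\sigma_X,\mu_X+\kappa\sigma_X]$ and $[\mu_Y-\kappa\sigma_Y,\mu_Y+\kappa\sigma_Y]$. They construct a family of functions $h_c$. Their main result, Theorem 3.5, says that if the ratio of the payoff to some $h_c$ has two maximum points, then between these points the value is a multiple of $h_c$ and the exit time is part of an equilibrium. Its proof uses their Lemma 3.2, which assumes that the discount rate satisfies
\begin{equation}\label{standard}
r>\max(\mu_X-\kappa\sigma_X,\ \mu_Y-\kappa\sigma_Y).
\end{equation}
One-sided versions are given under further drift conditions, and their Remark 3.8 outlines an envelope formula under \eqref{standard}. The method was carried over to other models with drift ambiguity in \citet{ACint,ACmulti}.

We improve this theorem in three respects. First, nature may choose drifts, volatilities and correlation from any compact set, depending measurably on the ratio of the factors and satisfying the bounds \eqref{bounds} below. The priors may thus be mutually singular. Second, Theorem \ref{value} gives the value for every real $r$ and every non-negative Borel payoff that is homogeneous of degree one. It decides whether the value is finite, and in the finite case it provides one worst case feedback for all initial states. For upper semicontinuous payoffs it shows that the hypothesis of Alvarez and Christensen, read with the full family of harmonic functions, holds on every bounded component of the continuation region. Third, Theorem \ref{timing} gives, for upper semicontinuous payoffs with finite value, necessary and sufficient conditions both for the optimality of the first entrance time and for the existence of any optimal stopping time. The two conditions differ, because a change of covariance can be read off the path and a change of drift cannot. We are not aware of an earlier criterion of this kind. It has consequences already for the exchange option in the model of Alvarez and Christensen. For an open set of parameters, the stopping problem under the worst case prior has an optimal policy, but the robust problem, which has the same value, has none when the option is deep in the money.

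Several ideas in the proofs are borrowed. Dividing the payoff by a harmonic function is the method of \citet{BL}. The envelope, and the idea of balancing the two sides of the initial state, come from \citet{Chr}. Our extreme harmonic functions are nonlinear versions of the principal solutions of Sturm theory \citep[Chapter XI]{Ha}, and Lemma \ref{exit} rests on Doob's $h$-transform.

Section 2 sets up the problem. Section 3 contains the main results and their proofs, Section 4 works out examples, and Section 5 concludes.

\section{Underlying Dynamics and Problem Setting}

Let $(X,Y)$ be the coordinate process on $C([0,\infty),(0,\infty)^2)$, let $(\F_t)$ be the right-continuous version of its filtration, and let $\mathcal T$ be the set of $[0,\infty]$-valued stopping times. Put $U=\ln(X/Y)$. The initial state is $(x,y)$, with $z=x/y$ and $u=\ln z$.

A \emph{model} is a pair $\theta=(m,\Sigma)$ of a drift vector $m=(m_X,m_Y)$ and a $2\times2$ covariance matrix. For each $u\in\R$ we are given a non-empty compact set $\Theta(u)$ of models, and $u\mapsto\Theta(u)$ is Borel for the Hausdorff metric. We assume throughout that, for some constant $\Lambda$ and all $u\in\R$ and $(m,\Sigma)\in\Theta(u)$,
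\begin{equation}\label{bounds}
\Lambda^{-1}\mathrm{Id}\le\Sigma\le\Lambda\,\mathrm{Id},\qquad |m|\le\Lambda(1+|u|),\qquad \diam\Theta(u)\le\Lambda .
\end{equation}
A \emph{prior} is a probability measure $\Q$ under which $(X_0,Y_0)=(x,y)$ and
\[
dX_t=X_t(m_{X,t}\,dt+dM^1_t),\qquad dY_t=Y_t(m_{Y,t}\,dt+dM^2_t).
\]
Here $M$ is a continuous local martingale with $d\langle M\rangle_t=\Sigma_t\,dt$, and the progressively measurable process $\theta_t=(m_t,\Sigma_t)$ lies in $\Theta(U_t)$ for a.e.\ $t$, almost surely. A constant rectangle of drifts with a fixed diagonal $\Sigma$ gives the priors of \citet{AC}.

Let $r\in\R$, and let $F\ge0$ be Borel, positively homogeneous of degree one and not identically zero. Write $F(x,y)=yf(u)$ and $D_t=e^{-rt}Y_t$. Every product containing $D_\tau$ is set to zero on $\{\tau=\infty\}$. We study
\begin{equation}\label{problem}
V(x,y)=\sup_{\tau\in\mathcal T}\inf_{\Q}R(\tau,\Q),\qquad R(\tau,\Q)=\E^{\Q}\big[D_\tau f(U_\tau)\big].
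\end{equation}
A stopping time is \emph{optimal} if it attains the supremum. A prior $\Q^*$ is a \emph{worst case prior} if $\sup_\tau R(\tau,\Q^*)=V(x,y)$. Given such a prior, $(\tau,\Q^*)$ is an equilibrium, that is, a saddle point of $R$, if and only if $\tau$ is optimal. Interchanging $X$ and $Y$ preserves the class of problems and reverses the $u$-axis. Appeals to symmetry refer to this operation.

We use three standard facts.
\begin{enumerate}
\item If $j(u,\theta)$ is Borel in $u$ and continuous in $\theta$, then its maximum over $\Theta(u)$ is Borel, the maximizers form a Borel family of non-empty compact sets, and this family has a Borel selection \citep[Theorems 18.10 and 18.19]{AB}.
\item Every Borel selection $\theta(\cdot)$ of $\Theta(\cdot)$, called a \emph{feedback}, generates a prior with $\theta_t=\theta(U_t)$. Indeed, $U$ then has to solve a scalar equation with Borel coefficients, drift of linear growth and variance between positive constants. Such an equation has a non-exploding weak solution \citep[Section 5.5]{KSh}. One obtains $\ln Y$ by integrating against the driving Brownian motion and an independent one.
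\item There is one progressively measurable process $\hat\Sigma$ with $\hat\Sigma_t=\Sigma_t$ for a.e.\ $t$, almost surely under every prior. It is the upper left derivative, entry by entry, of the pathwise quadratic covariation of $(\ln X,\ln Y)$ \citep{Ka}.
\end{enumerate}

For a model $\theta$ put
\[
a=\Sigma_{11}-2\Sigma_{12}+\Sigma_{22},\qquad b=\frac{2(m_X-m_Y)}{a}-1,\qquad \gamma=\frac{2(r-m_Y)}{a}.
\]
The growth rate of $X^pY^{1-p}$ is $q_\theta(p)=\frac12ap(p-1)+pm_X+(1-p)m_Y$, and we set
\[
g(\theta,p)=\frac{2(r-q_\theta(p))}{a}=\gamma-bp-p^2,\qquad G(u,p)=\max_{\theta\in\Theta(u)}g(\theta,p).
\]
Let $k>0$ have a locally Lipschitz derivative, and let $w=k'/k$. Under every prior the process $N=Dk(U)$ satisfies
\begin{equation}\label{ito}
\frac{dN_t}{N_t}=\frac{a_t}{2}\Big(w'(U_t)-g\big(\theta_t,w(U_t)\big)\Big)dt+w(U_t)\,dM^1_t+\big(1-w(U_t)\big)\,dM^2_t .
\end{equation}
This follows from the It\^o--Tanaka and occupation times formulas \citep[Section VI.1]{RY}. Since $d\langle U\rangle_t=a_t\,dt$ with $a_t\ge2/\Lambda$, the process $U$ spends no time in Lebesgue null sets.

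\section{Optimal Timing Policy}

Formula \eqref{ito} suggests the equation
\begin{equation}\label{ode}
h''(u)=\max_{\theta\in\Theta(u)}\big\{\gamma(\theta)h(u)-b(\theta)h'(u)\big\}\quad\text{for a.e. }u\in\R .
\end{equation}
Its right side is positively homogeneous and Lipschitz in $(h,h')$, with a locally bounded Lipschitz constant. Hence every initial value problem has a unique solution on $\R$. The solution has a locally Lipschitz derivative and depends continuously, in $C^1$ on compact sets, on the initial data and on $r$. By uniqueness, a non-trivial solution changes sign at each zero. Where $h>0$, the function $w=h'/h$ solves the Riccati equation
\begin{equation}\label{ric}
w'=G(u,w),
\end{equation}
and distinct solutions of \eqref{ric} do not meet.

Let $h_c$ solve \eqref{ode} with $h_c(0)=1$ and $h_c'(0)=c$. Put $w_c=h_c'/h_c$ and
\[
J=\{c\in\R:\ h_c>0\text{ on }\R\}.
\]
Unlike \citet{AC}, we index these functions by a slope, since they need not have a minimum.

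\begin{lemma}\label{sturm}
\begin{itemize}
\item[(A)] $J$ is empty or a compact interval $[c_-,c_+]$. On $J\times\R$ the function $w_c(u)$ is continuous, and it is strictly increasing in $c$.
\item[(B)] Let $J\ne\emptyset$. No solution of \eqref{ode} is positive on a bounded open interval and zero at both ends. For $c<c_-$ there is $\beta_c>0$ such that $h_c(\beta_c)=0$, while $h_c>0$ and $w_c<w_{c_-}$ on $(-\infty,\beta_c)$. Moreover, $\beta_c\to\infty$ as $c\uparrow c_-$.
\item[(C)] Let $j:\R\to[0,\infty)$, $u_0\in\R$ and $\ell>j(u_0)$. Suppose that no positive solution on $\R$ with value $\ell$ at $u_0$ dominates $j$. Then there are $\alpha<u_0<\beta$ and a solution $k$ with $k(u_0)=\ell$, $k(\alpha)<j(\alpha)$ and $k(\beta)<j(\beta)$.
\end{itemize}
\end{lemma}

\begin{proof}
(A) A non-trivial non-negative solution is positive, so $J$ is closed. As $c\to\pm\infty$, the function $h_c/|c|$ converges to the solution with data $(0,\pm1)$. Thus $h_c$ is negative somewhere to the left of $0$ for large $c$, and somewhere to the right of $0$ for large $-c$. Hence $J$ is bounded. If $c$ lies between two elements of $J$, then $w_c$ is trapped between the two corresponding solutions of \eqref{ric}, so $h_c$ cannot vanish. Continuous dependence and the ordering of solutions of \eqref{ric} give the rest.

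(B) Suppose that $k$ is such a solution and $c\in J$. Then $k/h_c$ has an interior maximum, at which $k'/k=w_c$. So $k$ is a positive multiple of $h_c$, which is impossible. If $c<c_-$, then $w_c<w_{c_-}$ on the interval around $0$ where $h_c>0$. Therefore $h_c\ge h_{c_-}$ on $(-\infty,0]$. As $c\notin J$, there is a first positive zero $\beta_c$. It tends to infinity because $h_c\to h_{c_-}$ locally uniformly.

(C) Let $k_p$ be the solution with data $(\ell,p)$ at $u_0$. Let $P_+$ be the set of $p$ for which $k_p<j$ at some point to the right of $u_0$, and define $P_-$ in the same way on the left. Both sets are open, and both are non-empty by the argument in (A). If $p$ belonged to neither, $k_p$ would dominate $j$ and hence be positive. So the two sets cover $\R$, and by connectedness they intersect.
\end{proof}

By \eqref{ito}, a positive solution of \eqref{ode} yields a local submartingale under every prior. This process need not be uniformly integrable, even while $U$ stays in a bounded interval. The next lemma shows that the optional sampling inequality nevertheless holds.

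\begin{lemma}\label{exit}
Let $k$ have a Lipschitz derivative on a compact interval $[\alpha,\beta]$, with $k>0$ on $(\alpha,\beta)$ and $k(\alpha)+k(\beta)>0$. Put $w=k'/k$. Let $\Q$ be a prior, and let $\eta\le\zeta$ be stopping times with $U_t\in(\alpha,\beta)$ for $\eta\le t<\zeta$. Let $\Delta$ be bounded and progressively measurable, let $A_t=\int_0^t\Delta_s\,ds$, and suppose that
\[
\frac{a_t}{2}\Big(w'(U_t)-g\big(\theta_t,w(U_t)\big)\Big)\ge\Delta_t\quad\text{for a.e. }t\in[\eta,\zeta).
\]
Then $N=e^{-A}Dk(U)$ satisfies $\E^{\Q}[N_\zeta\mid\F_\eta]\ge N_\eta$ on $\{\eta<\zeta\}$.
\end{lemma}

\begin{proof}
By symmetry assume $k(\beta)>0$. Put $\alpha'=\alpha$ if $k(\alpha)>0$, and otherwise take any $\alpha'\in(\alpha,\beta)$. We work on $\{\eta<\zeta,\ U_\eta>\alpha'\}$ and write $\E_\eta$ for expectation given $\F_\eta$. Let $\zeta'=\zeta\wedge\inf\{t\ge\eta:U_t\le\alpha'\}$, and let $L$ be the stochastic exponential of
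\[
\int_\eta^{t\wedge\zeta'}\big(w(U_s)\,dM^1_s+(1-w(U_s))\,dM^2_s\big),\qquad t\ge\eta .
\]
The integrands are bounded, so $(L_{\eta+t})_{t\ge0}$ is a martingale. By \eqref{ito}, $N\ge N_\eta L$ on $[\eta,\zeta']$. If $\chi$ has a Lipschitz derivative on $[\alpha',\beta]$, the product rule shows that $L\chi(U)$ has drift
\begin{equation}\label{tilt}
\tfrac12a_tL_t\big(\chi''+(2w+b_t)\chi'\big)(U_t)\qquad\text{on }[\eta,\zeta').
\end{equation}

Take first $\chi(u)=e^{Ku}$ with $K$ large. Then \eqref{tilt} is at least $\delta L_t$ for some $\delta>0$, and localization gives
\[
\delta\int_0^\infty\E_\eta[L_{\eta+t};\ \eta+t<\zeta']\,dt\le e^{K\beta}.
\]
The integrand therefore tends to zero along a sequence $t\to\infty$. Since $\E_\eta[L_{\eta+t}]=1$, we get $\E_\eta[L_{\zeta'};\ \zeta'<\infty]=1$. If $k(\alpha)>0$, then $\zeta'=\zeta$ and the proof is complete.

If $k(\alpha)=0$, take for $\chi$ the function $S(u)=\int_u^\beta e^{Bs}k(s)^{-2}ds$, where $B$ bounds $|b|$ on $\Theta(u)$ for $u\in[\alpha,\beta]$. Then $S''+(2w+b)S'=(B+b)S'\le0$. So $LS(U)$, stopped at $\zeta'$, is a non-negative supermartingale, and $\E_\eta[L_{\zeta'};\ \zeta'<\zeta]\le S(U_\eta)/S(\alpha')$. Hence
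\[
\E_\eta[N_\zeta]\ge N_\eta\,\E_\eta[L_{\zeta'};\ \zeta'=\zeta<\infty]\ge N_\eta\big(1-S(U_\eta)/S(\alpha')\big).
\]
As $k$ is Lipschitz and vanishes at $\alpha$, we have $S(\alpha')\to\infty$ when $\alpha'\downarrow\alpha$.
\end{proof}

We apply Lemma \ref{exit} with $\Delta=0$ unless stated otherwise. For the extreme harmonic function the inequality extends to a half-line. We will need this also when nature uses only some of the models.

\begin{lemma}\label{half}
Let $\tilde\Theta(u)\subseteq\Theta(u)$ be a Borel family of non-empty compact sets. Define $\tilde h_c$ and $\tilde J$ from it as above, suppose $\tilde J\ne\emptyset$, and let $\tilde h$ be the solution with parameter $\min\tilde J$. Let $u>\alpha$, let $\eta\le\inf\{t:U_t=\alpha\}$ be a stopping time, and let $\Q$ be a prior with $\theta_t\in\tilde\Theta(U_t)$ for a.e.\ $t<\eta$. Then $\E^{\Q}[D_\eta\tilde h(U_\eta)]\ge y\tilde h(u)$.
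\end{lemma}

\begin{proof}
Apply Lemma \ref{sturm}(B) to $\tilde\Theta$, and take $c<\min\tilde J$ so close to $\min\tilde J$ that $\beta_c>u$. The ratio $\tilde h_c/\tilde h$ decreases to zero on $[\alpha,\beta_c]$. With $\zeta=\eta\wedge\inf\{t:U_t=\beta_c\}$, Lemma \ref{exit} applied between $0$ and $\zeta$ gives
\[
y\tilde h_c(u)\le\E^{\Q}[D_\zeta\tilde h_c(U_\zeta)]\le\frac{\tilde h_c(\alpha)}{\tilde h(\alpha)}\,\E^{\Q}[D_\eta\tilde h(U_\eta)].
\]
Now let $c\uparrow\min\tilde J$.
\end{proof}

For $c\in J$ define
\begin{equation}\label{env}
\Pi_c=\frac{f}{h_c},\qquad\lambda(c)=\sup_{\R}\Pi_c\in(0,\infty],\qquad v(u)=\inf_{c\in J}\lambda(c)h_c(u),
\end{equation}
with $v\equiv\infty$ if $J=\emptyset$. Thus $v$ is the lower envelope of the positive solutions of \eqref{ode} that dominate $f$. Put $\Gamma=\{u:v(u)=f(u)\}$.

\begin{theorem}[Value and worst case prior]\label{value}
Assume \eqref{bounds}. Let $r\in\R$, and let $f\ge0$ be Borel and not identically zero.
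\begin{itemize}
\item[(A)] For all initial states,
\[
V(x,y)=\inf_{\Q}\sup_{\tau\in\mathcal T}R(\tau,\Q)=y\,v(u).
\]
The value is finite everywhere if $\Pi_c$ is bounded for some $c\in J$, and infinite everywhere otherwise.
\item[(B)] Let the value be finite. Then the infimum in \eqref{env} is attained, and every selection $c(u)$ of minimizers is non-increasing. With $w^*(u)=w_{c(u)}(u)$ we have $v(u)=v(0)\exp\int_0^uw^*(s)\,ds$. Every feedback $\theta^*(u)$ that maximizes $g(\cdot,w^*(u))$ over $\Theta(u)$ generates a worst case prior from every initial state.
\item[(C)] Let in addition $f$ be upper semicontinuous. Then $\Gamma=\bigcup_{c\in J}\argmax\Pi_c$ is closed. On each component of $\R\setminus\Gamma$ the function $c(\cdot)$ equals a constant $c$, so that $v=\lambda(c)h_c$ there, and each finite endpoint of the component maximizes $\Pi_c$.
\end{itemize}
\end{theorem}

\begin{proof}
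\emph{Step 1: the upper bound.} For $c\in J$ take a feedback maximizing $g(\cdot,w_c(u))$, and let $\Q^c$ be its prior. By \eqref{ito} and \eqref{ric}, $Dh_c(U)$ is a positive local martingale under $\Q^c$. Hence
\begin{equation}\label{upper}
\E^{\Q^c}[D_\tau h_c(U_\tau)]\le yh_c(u)\qquad\text{for all }\tau\in\mathcal T .
\end{equation}
Since $f\le\lambda(c)h_c$, we obtain $V\le\inf_\Q\sup_\tau R\le yv(u)$.

\emph{Step 2: the lower bound when $J\neq\emptyset$.} Let $u_0\in\R$ and $0<\ell<v(u_0)$. We claim that there is a bounded open interval $I(u_0,\ell)$, possibly empty, with the following property. For every prior and every stopping time $\eta$, the time $\zeta=\inf\{t\ge\eta:U_t\notin I(u_0,\ell)\}$ satisfies
\begin{equation}\label{guarantee}
\E^{\Q}[D_\zeta f(U_\zeta)\mid\F_\eta]\ge\ell D_\eta\quad\text{on }\{\eta<\infty,\ U_\eta=u_0\}.
\end{equation}
If $f(u_0)\ge\ell$, take the empty interval. Otherwise Lemma \ref{sturm}(C) applies with $j=f$, because $\ell<v(u_0)$, and provides $k$, $\alpha$ and $\beta$. If $k$ vanishes between $u_0$ and an endpoint, move that endpoint to the zero nearest to $u_0$ on the same side. Then $k>0$ on $(\alpha,\beta)$ and $k\le f$ at both ends. By Lemma \ref{sturm}(B), $k(\alpha)+k(\beta)>0$. Lemma \ref{exit} now gives \eqref{guarantee} with $I(u_0,\ell)=(\alpha,\beta)$. Taking $\eta=0$, $u_0=u$ and $\ell\uparrow v(u)$ proves $V\ge yv(u)$.

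\emph{Step 3: the case $J=\emptyset$.} We first record a passage estimate. For each $n$ there is $\delta>0$ such that, for every $u_1\in[-n,n]$, every prior and every stopping time $\eta$, the first time $\zeta\ge\eta$ with $U_\zeta=u_1$ satisfies
\begin{equation}\label{passage}
\E^{\Q}[D_\zeta\mid\F_\eta]\ge\delta D_\eta\quad\text{on }\{\eta<\infty,\ |U_\eta|\le n\}.
\end{equation}
For $U_\eta<u_1$ this follows from Lemma \ref{exit} on $[-n-1,u_1]$ with the function $k(u)=e^{K(u+n+1)}-1$. For large $K$ it satisfies $k''\ge\gamma k-bk'$ for all models in $\Theta(u)$, $|u|\le n+1$. The case $U_\eta>u_1$ is symmetric.

By Lemma \ref{sturm}(C) with $j=0$, some solution of \eqref{ode} equals $1$ at $0$ and takes negative values on both sides of $0$. For small $\varepsilon>0$ the same holds for the solution $k$ with the same initial data and with $r+\varepsilon$ in place of $r$. Let $\alpha<0<\beta$ be the zeros of $k$ nearest to $0$, and let $\bar k=\max_{[\alpha,\beta]}k$. Let $\eta$ be the first time at which $U=0$. By \eqref{ito}, the process $e^{-\varepsilon t}D_tk(U_t)$ has non-negative drift from $\eta$ until $U$ leaves $(\alpha,\beta)$, when it vanishes. The coefficients are bounded during this period, so the stopped process divided by its value at $\eta$ is a true submartingale. For every $T>0$ it follows that
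\[
\E^{\Q}[D_{\eta+T};\ U_{\eta+T}\in(\alpha,\beta)\mid\F_\eta]\ge e^{\varepsilon T}D_\eta/\bar k .
\]
Choose $u_1$ with $f(u_1)>0$ and $n\ge\max(|u|,|u_1|,|\alpha|,\beta)$. Stop at the first visit to $u_1$ from time $\eta+T$ on. Using \eqref{passage} twice, we see that this rule earns at least $y\delta^2f(u_1)e^{\varepsilon T}/\bar k$ under every prior. Hence $V=\infty$, and (A) is proved.

\emph{Step 4: proof of (B).} As a supremum of continuous functions, $\lambda$ is lower semicontinuous on the compact set $J$. So the infimum is attained and $v>0$. For $u<u'$, the function $\lambda(c(u))h_{c(u)}$ dominates $v$ and touches it at $u$, and likewise for $u'$. Therefore
\begin{equation}\label{sandwich}
\int_u^{u'}w_{c(u')}(s)\,ds\le\ln v(u')-\ln v(u)\le\int_u^{u'}w_{c(u)}(s)\,ds .
\end{equation}
By Lemma \ref{sturm}(A), $c(u')\le c(u)$. This in turn gives
\begin{equation}\label{slope}
w^*(u')-w^*(u)\le w_{c(u)}(u')-w_{c(u)}(u)=\int_u^{u'}G(s,w_{c(u)}(s))\,ds .
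\end{equation}
Sum \eqref{sandwich} and \eqref{slope} over partitions with mesh tending to zero. The monotone function $c(\cdot)$ is continuous off a countable set, so dominated convergence yields
\[
\ln v(u')-\ln v(u)=\int_u^{u'}w^*(s)\,ds,\qquad w^*(u')-w^*(u)\le\int_u^{u'}G(s,w^*(s))\,ds .
\]
Thus $(\ln v)''=G(u,w^*)\,du-\nu$ for a non-negative Radon measure $\nu$. By the It\^o--Tanaka formula, \eqref{ito} holds for $k=v$ with $w=w^*$, with $G(\cdot,w^*)$ in place of $w'$, and with an additional non-increasing local time term. Consequently $Dv(U)$ is a positive local supermartingale on any time interval on which $\theta_t=\theta^*(U_t)$. As $f\le v$, a prior generated by $\theta^*$ is a worst case prior.

\emph{Step 5: proof of (C).} The formula for $\Gamma$ follows from attainment in \eqref{env}. The set is closed because $v$ is continuous and $f$ is upper semicontinuous. Let $u_0\notin\Gamma$. Near $u_0$ the functions $\ln h_c$, $c\in J$, have a common Lipschitz constant. So there are $\alpha<u_0<\beta$ such that every multiple of an $h_c$ that agrees with $v$ at $\alpha$ exceeds $f$ on $[\alpha,\beta]$. By \eqref{sandwich} and continuity, for some $c\in[c(\beta),c(\alpha)]$ this multiple $k$ also agrees with $v$ at $\beta$.

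Almost everywhere, the derivative of $\ln(v/k)$ has the sign of the non-increasing function $c(\cdot)-c$. Hence $v\le k$ outside $(\alpha,\beta)$ and $v\ge k$ inside. It follows that $k\ge f$ on all of $\R$, and thus $k\ge v$. So $v=k$ on $[\alpha,\beta]$. This forces $c(\cdot)=c$ a.e.\ on $(\alpha,\beta)$, and then everywhere on $(\alpha,\beta)$ by monotonicity. Thus $c(\cdot)$ is locally constant off $\Gamma$. At a finite endpoint of a component, $f=v=\lambda(c)h_c$ by continuity.
\end{proof}

Theorem \ref{value} reduces the valuation to a static minimax problem in two real variables. No member of the family can be omitted. Indeed, if $c\in J$ and $f=h_c\mathbf 1_{\{\alpha,\beta\}}$, then $v=h_c$ on $[\alpha,\beta]$ by Lemma \ref{exit}, and part (B) shows that $c$ is the only minimizer on $(\alpha,\beta)$.

We turn to the timing decision. Let $\tau_\Gamma=\inf\{t\ge0:U_t\in\Gamma\}$. For $c\in J$ define
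\begin{equation}\label{hidden}
\Theta^\circ(u)=\big\{(m,\Sigma)\in\Theta(u):\ g\big((m',\Sigma),w_c(u)\big)=G(u,w_c(u))\text{ for some }(m',\Sigma)\in\Theta(u)\big\}.
\end{equation}
These models share their covariance matrix with a worst case model, so nature can switch to them without being detected in finite time. They form a Borel family of non-empty compact sets, since they minimize the distance from $\Sigma$ to the set of worst case covariances. Let $[c^\circ_-,c^\circ_+]$ be the interval of Lemma \ref{sturm} for $\Theta^\circ$. It depends on $c$, and it contains $c$ because $h_c$ also solves \eqref{ode} with $\Theta^\circ$ in place of $\Theta$.

\begin{theorem}[Existence of an optimal policy]\label{timing}
In the setting of Theorem \ref{value}, let $f$ be upper semicontinuous and the value finite. If $u\in\Gamma$, immediate stopping is optimal. Otherwise let $I$ be the component of $\R\setminus\Gamma$ containing $u$, and let $c$ be its parameter.
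\begin{itemize}
\item[(A)] If $I$ is bounded, then $\tau_\Gamma$ is optimal. If $I=\R$, no stopping time is optimal.
\item[(B)] If $I=(\alpha,\infty)$ with $\alpha\in\R$, then
\[
\inf_\Q R(\tau_\Gamma,\Q)=yf(\alpha)\frac{h_{c_-}(u)}{h_{c_-}(\alpha)} .
\]
In particular, $\tau_\Gamma$ is optimal if and only if $c=c_-$.
\item[(C)] If $I=(\alpha,\infty)$ with $\alpha\in\R$, an optimal stopping time exists if and only if $c=c_-^\circ$.
\end{itemize}
For $I=(-\infty,\beta)$ with $\beta\in\R$, parts (B) and (C) hold with $\beta,c_+,c_+^\circ$ in place of $\alpha,c_-,c_-^\circ$.
\end{theorem}

\begin{proof}
Let $\Q^*$ be generated by any feedback as in Theorem \ref{value}(B). If $\tau$ is optimal, then
\[
yv(u)\le\E^{\Q^*}[D_\tau f(U_\tau)]\le\E^{\Q^*}[D_\tau v(U_\tau)]\le yv(u).
\]
Since $f<v$ off $\Gamma$, every optimal $\tau$ satisfies
\begin{equation}\label{notearly}
\Q^*(\tau<\tau_\Gamma)=0 .
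\end{equation}

(A) If $I$ is bounded, apply Lemma \ref{exit} to $k=v=\lambda(c)h_c$ on its closure. If $I=\R$, then \eqref{notearly} gives $R(\tau,\Q^*)=0<yv(u)$, so $\tau$ cannot be optimal.

(B) Lemma \ref{half} with $\tilde\Theta=\Theta$ gives the inequality $\ge$, and \eqref{upper} with $c_-$ gives the inequality $\le$. Since $v(u)=f(\alpha)h_c(u)/h_c(\alpha)$ and $w_c$ is strictly increasing in $c$, the criterion follows.

(C) \emph{Necessity.} Suppose that $c^\circ_-<c$. Let $h^\circ$ be the solution for $\Theta^\circ$ with parameter $c^\circ_-$. Let $\theta^\circ(u)=(m^\circ(u),\Sigma^\circ(u))$ be a feedback maximizing $g(\cdot,(\ln h^\circ)'(u))$ over $\Theta^\circ(u)$. On $I$ we have $w^*=w_c$. By \eqref{hidden}, we can therefore choose the worst case feedback $\theta^*=(m^*,\Sigma^*)$ so that $\Sigma^*=\Sigma^\circ$ on $I$: among the maximizers, select one that minimizes $|\Sigma-\Sigma^\circ(u)|$.

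Let $\Q^\circ$ be obtained from $\Q^*$ by the Girsanov transformation that replaces the drift $m^*(U_t)$ by $m^\circ(U_t)$ on $[0,\tau_\Gamma)$. Its kernel is bounded by \eqref{bounds}. So $\Q^\circ$ is a prior on the canonical space, and it is equivalent to $\Q^*$ on each $\F_t$. If $\tau$ were optimal, \eqref{notearly} would also hold under $\Q^\circ$, because $\{\tau<\tau_\Gamma\}=\bigcup_n\{\tau<\tau_\Gamma\wedge n\}$. Under $\Q^\circ$, the process $Dv(U)$ is a positive local supermartingale after $\tau_\Gamma$, and $Dh^\circ(U)$ is a positive local martingale until $\tau_\Gamma$. Hence
\[
R(\tau,\Q^\circ)\le v(\alpha)\,\E^{\Q^\circ}[D_{\tau_\Gamma}]\le yv(\alpha)\frac{h^\circ(u)}{h^\circ(\alpha)}<yv(\alpha)\frac{h_c(u)}{h_c(\alpha)}=yv(u),
\]
where the strict inequality is Lemma \ref{sturm}(A) for $\Theta^\circ$. This contradicts optimality.

\emph{Sufficiency.} Suppose that $c=c_-^\circ$. Put $d(u,\theta)=\frac12a(\theta)\big(G(u,w_c(u))-g(\theta,w_c(u))\big)$ and
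\[
\Delta(u,\Sigma)=1\wedge\inf\{d(u,(m,\Sigma)):\ (m,\Sigma)\in\Theta(u)\}.
\]
This function is Borel, being the increasing limit as $n\to\infty$ of
\[
1\wedge\min_{\theta'=(m',\Sigma')\in\Theta(u)}\big\{d(u,\theta')+n|\Sigma-\Sigma'|\big\}.
\]
A model $(m,\Sigma)\in\Theta(u)$ belongs to $\Theta^\circ(u)$ if and only if $\Delta(u,\Sigma)=0$. Define, without reference to a prior,
\[
A_t=\int_0^t\Delta(U_s,\hat\Sigma_s)\,ds,\qquad \eta_0=\tau_\Gamma\wedge\inf\{t:A_t>0\},
\]
\[
\eta_1=\inf\big\{t\ge\eta_0:\ U_t\notin(\alpha,\lfloor U_{\eta_0}\rfloor+1)\big\}.
\]
Put $\tau=\eta_1$ if $\eta_1=\infty$ or $U_{\eta_1}=\alpha$. In the remaining case $U_{\eta_1}$ is an integer $n>\alpha$ and $\eta_0<\eta_1<\tau_\Gamma$, so that $A_{\eta_1}>0$. We then put $i=\lceil1/A_{\eta_1}\rceil$ and let $\tau$ be the first time from $\eta_1$ on at which $U$ is outside the interval $I(n,e^{-1/i}v(n))$ of \eqref{guarantee}. There are only countably many pairs $(n,i)$, so $\tau$ is a stopping time.

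For every prior we claim that
\[
R(\tau,\Q)\ \ge\ \E^{\Q}\big[e^{-A_{\eta_1}}D_{\eta_1}v(U_{\eta_1})\big]\ \ge\ \E^{\Q}\big[D_{\eta_0}v(U_{\eta_0})\big]\ \ge\ yv(u).
\]
The first inequality follows from \eqref{guarantee}, since $1/i\le A_{\eta_1}$ and $f(\alpha)=v(\alpha)$. The second is Lemma \ref{exit} with $k=v$ on $[\alpha,n]$ and $\Delta_t=\Delta(U_t,\hat\Sigma_t)$, applied on each event $\{\eta_0<\tau_\Gamma,\ \lfloor U_{\eta_0}\rfloor+1=n\}$. Here we use $A_{\eta_0}=0$ and $\Delta_t\le d(U_t,\theta_t)$ for a.e.\ $t$. For the third, note that $A=0$ before $\eta_0$, so that $\theta_t\in\Theta^\circ(U_t)$ for a.e.\ $t<\eta_0$. Lemma \ref{half} applies with $\tilde\Theta=\Theta^\circ$, and $\tilde h=h_c$ because $c=c^\circ_-$. Thus $\tau$ is optimal.

The statements for $I=(-\infty,\beta)$ follow by symmetry.
\end{proof}

If only the drift is ambiguous, then $\Theta^\circ=\Theta$, and an optimal stopping time exists exactly when $\tau_\Gamma$ is optimal. With covariance ambiguity the decision maker has a further option. The process $A$ records gains that nature has visibly conceded. Once it is positive, these gains pay for a switch to a nearly optimal two-sided rule.

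The sufficient conditions of \citet{AC} carry over to the present setting. If $\alpha<\beta$ both maximize $\Pi_c$, then $v=\lambda(c)h_c$ on $[\alpha,\beta]$ and the exit time is optimal there, by \eqref{upper} and Lemma \ref{exit}. If $\alpha$ maximizes $\Pi_{c_-}$, then $v=\lambda(c_-)h_{c_-}$ on $[\alpha,\infty)$ and the hitting time of $\alpha$ is optimal there, by \eqref{upper} and Lemma \ref{half}. No drift condition is needed for this.

When the ambiguity set does not depend on the state, the existence criterion becomes algebraic. In that case put
\[
H(p)=\min_{\theta\in\Theta}q_\theta(p),\qquad r^*=\min_{p\in\R}H(p)=\min_{\theta\in\Theta}\Big\{m_Y-\frac{(m_X-m_Y-a/2)^2}{2a}\Big\}.
\]
Note that $G(p)$ has the sign of $r-H(p)$.

\begin{theorem}[Constant ambiguity set]\label{constant}
Let $\Theta$ be a fixed non-empty compact set of models with positive definite covariances.
\begin{itemize}
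\item[(A)] If $r<r^*$, then $V\equiv\infty$ for every payoff as in Section 2. If $r\ge r^*$, then $J\ne\emptyset$, and $c_-$ and $c_+$ are the smallest and the largest root of $H(p)=r$.
\item[(B)] Let $c\in J$. If $H(c)=r$, then $h_c(u)=e^{cu}$. Otherwise $w_c$ is strictly monotone, runs between two consecutive roots, and is determined by $\int_c^{w_c(u)}dp/G(p)=u$.
\item[(C)] In the situation of Theorem \ref{timing} with $I=(\alpha,\infty)$, an optimal stopping time exists if and only if $H(c)=r$ and $q_\theta(p)>r$ for all $p<c$ and all $\theta\in\Theta^\circ$. In this case $\Theta^\circ$ consists of the models in $\Theta$ with the same covariance matrix as some $\theta'\in\Theta$ satisfying $q_{\theta'}(c)=r$. For $I=(-\infty,\beta)$, replace $p<c$ by $p>c$.
\end{itemize}
\end{theorem}

\begin{proof}
Equation \eqref{ric} is now autonomous, and its constant solutions are the roots of $H=r$. Solutions starting between two roots are global and behave as stated in (B). If $c$ lies below all roots, or if there is no root, then $G<0$ on $(-\infty,c]$. Since $G(p)\sim-p^2$, the solution $w_c$ then reaches $-\infty$ at a finite point, so $c\notin J$. The case of $c$ above all roots is symmetric. Together with Theorem \ref{value}, this proves (A) and (B).

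If $H(c)=r$, then $\Theta^\circ$ is the constant set described in (C), and the claim follows from Theorem \ref{timing}(C) and part (A) applied to $\Theta^\circ$. It remains to show that $H(c)\ne r$ implies $c_-^\circ<c$.

Let $w=w_c$, and let $\theta(u)$ be a feedback maximizing $g(\cdot,w(u))$. The function $G$ is locally Lipschitz and $w$ is a diffeomorphism onto its image. So $G$ is differentiable at $w(u)$ for a.e.\ $u$. Since $G\ge g(\theta(u),\cdot)$ with equality at $w(u)$, the derivative is $-b(\theta(u))-2w(u)$. Thus $\xi=|w'|>0$ satisfies $\xi'=-(b+2w)\xi$, and $\xi$ is integrable because $w$ is monotone and bounded. Differentiation shows that
\[
\tilde w(u)=w(u)-\xi(u)\Big/\int_u^\infty\xi(s)\,ds
\]
satisfies $\tilde w'=g(\theta(u),\tilde w)\le\max_{\theta\in\Theta^\circ(u)}g(\theta,\tilde w)$ a.e. By comparison, the solution of the Riccati equation for $\Theta^\circ$ starting from $\tilde w(0)$ stays above $\tilde w$ on $[0,\infty)$. The corresponding solution of \eqref{ode} therefore has no positive zero. Lemma \ref{sturm}(B) for $\Theta^\circ$ gives $c_-^\circ\le\tilde w(0)<c$.
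\end{proof}

Without ambiguity $H$ is a parabola, and $H=r$ has at most two roots. Under ambiguity $H$ need not be convex. The additional roots are responsible for the effects in the next section.

\section{Explicit Illustrations}

Fix volatilities $\sigma_X,\sigma_Y>0$ and a number $\kappa\ge0$. Let
\[
|m_X-\mu_X|\le\kappa\sigma_X,\qquad|m_Y-\mu_Y|\le\kappa\sigma_Y,
\]
and let the correlation $\rho$ range over a compact subinterval of $(-1,1)$. Then $a=\sigma_X^2+\sigma_Y^2-2\rho\sigma_X\sigma_Y$ ranges over an interval $[a_1,a_2]$, and $H=\min(H_{a_1},H_{a_2})$, where
\[
H_a(p)=\tfrac12ap(p-1)+p\mu_X+(1-p)\mu_Y-\kappa\sigma_X|p|-\kappa\sigma_Y|1-p| .
\]

\subsection{Independent Factors}

For $\rho=0$ this is the model of \citet{AC}. The worst case drifts are
\[
m_X=\mu_X-\kappa\sigma_X\sgn w^*,\qquad m_Y=\mu_Y-\kappa\sigma_Y\sgn(1-w^*).
\]
Since $w_c$ is monotone, each drift switches at most once on each continuation interval in Theorem \ref{value}(C), whatever the discount rate.

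Condition \eqref{standard} reads $r>\max(H(0),H(1))$. Under it, $H=r$ has exactly two roots, with $c_-<0$ and $c_+>1$, and all non-constant $w_c$ increase. Up to scaling and indexing, the $h_c$ are then the functions of Alvarez and Christensen.

For smaller $r$ the picture changes. Let
\begin{equation}\label{par}
\mu_X=\mu_Y=0.05,\qquad\sigma_X=\sigma_Y=0.1,\qquad\kappa=0.1,\qquad\rho=0,\qquad r=0.0384 .
\end{equation}
Then $r^*=0.0375$, and $H=r$ has the six roots $-0.8,\ -0.2,\ 0.2,\ 0.8,\ 1.2,\ 1.8$. On $[-1,1]$ we have $G(p)=-(|p|-0.2)(|p|-0.8)$, so that
\[
h_0(u)=\tfrac13\big(4e^{-0.2|u|}-e^{-0.8|u|}\big).
\]
Consider the payoff $f(u)=e^{-|u|}\mathbf 1_{\{|u|\ge\beta\}}$ with $\beta>0$. As $|w_0|<0.2$, the ratio $\Pi_0$ is maximal exactly at $\pm\beta$. Hence $v=e^{-\beta}h_0/h_0(\beta)$ on $(-\beta,\beta)$, and it is optimal there to wait for the exit from this interval. The function $v$ has a local maximum inside the continuation region. Nature raises the drift of $X$ when $X>Y$ and lowers it when $X<Y$. The ratio is thus pushed away from the switching point, whereas under \eqref{standard} it is pushed towards it.

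\subsection{Exchange Option}

Let $F(x,y)=(x-y)^+$. We treat the case $r<\mu_X-\kappa\sigma_X$, in which $X$ grows faster than the discount rate under every prior. Put
\[
r_0=\min_{p\le1}H(p),\qquad r_1=\min_{p\le1}H_{a_1}(p),
\]
so that $r_0\le r_1$, with equality when the correlation is known.

\begin{proposition}\label{exchange}
Let $r<\mu_X-\kappa\sigma_X$. If $H_{a_1}(p)>r$ for all $p>1$, then $V\equiv\infty$. Otherwise let $1<\varphi\le\psi$ be the roots of $H_{a_1}=r$ in $(1,\infty)$, and put $z_1=\psi/(\psi-1)$ and $z_2=\varphi/(\varphi-1)$. Then
\begin{equation}\label{exvalue}
V(x,y)=\begin{cases}
y(z_1-1)(z/z_1)^\psi,&z<z_1,\\
x-y,&z_1\le z\le z_2,\\
y(z_2-1)(z/z_2)^\varphi,&z>z_2,
\end{cases}
\end{equation}
and $\tau_\Gamma$ is optimal for $z\le z_2$. For $z>z_2$ we have $\inf_\Q R(\tau_\Gamma,\Q)=(z/z_2)^{c_--\varphi}V(x,y)$, and the following holds.
\begin{itemize}
\item[(A)] If $r<r_0$, then $\tau_\Gamma$ is optimal.
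\item[(B)] If $r_0\le r<r_1$, then $\tau_\Gamma$ is not optimal, but an optimal stopping time exists.
\item[(C)] If $r\ge r_1$, then no optimal stopping time exists.
\end{itemize}
\end{proposition}

\begin{proof}
On $[1,\infty)$ the function $H$ equals the parabola $H_{a_1}$, and $H(1)>r$. For $c\in J$ the limit $w_c(\infty)$ is a root of $H=r$, and $\lambda(c)=\infty$ if this root is below $1$. This proves the first assertion.

Otherwise $c_+=\psi$, $G\ge0$ on $[\varphi,\psi]$, and $G<0$ on $[1,\varphi)$. If $c\in J$ and $c<\varphi$, then $w_c$ cannot increase towards $\varphi$, so $w_c(\infty)<1$ and $\lambda(c)=\infty$. All minimizers in \eqref{env} therefore lie in $[\varphi,\psi]$. The ratios $(z-1)^+z^{-\psi}$ and $(z-1)^+z^{-\varphi}$ have the unique maximum points $z_1$ and $z_2$. Hence $\psi$ is a minimizer at $\ln z_1$, and $\varphi$ is one at $\ln z_2$. By the monotonicity in Theorem \ref{value}(B), the minimizer is $\psi$ for $z<z_1$ and $\varphi$ for $z>z_2$, and $v>f$ on these sets.

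On a component of $\R\setminus\Gamma$ inside $(\ln z_1,\ln z_2)$, the function $\ln v$ would be convex and $\ln f$ concave, with equal values at the ends. This would give $v\le f$ there, which is impossible. So $\Gamma=[\ln z_1,\ln z_2]$, and \eqref{exvalue} holds.

The remaining claims follow from Theorems \ref{timing} and \ref{constant}. On the lower component the parameter is $c_+$. On the upper component it is $\varphi$, and $\varphi=c_-$ if and only if $r<r_0$. Since $\varphi>1$, every model with $q_\theta(\varphi)=r$ has $a=a_1$. So $\Theta^\circ$ consists of all models with $a=a_1$. The condition of Theorem \ref{constant}(C) thus reads $H_{a_1}>r$ on $(-\infty,\varphi)$, that is, $r<r_1$.
\end{proof}

Here the constant model $\bar\theta$ with $m_X=\mu_X-\kappa\sigma_X$, $m_Y=\mu_Y+\kappa\sigma_Y$ and $a=a_1$ generates a worst case prior, because it maximizes $g(\cdot,p)$ for $p\in[\varphi,\psi]$. Formula \eqref{exvalue} is the value with a double continuation region that \citet{BDS12} found for a single prior. Proposition \ref{exchange}, applied to $\{\bar\theta\}$, shows that $\tau_\Gamma$ is always optimal under this prior. In cases (B) and (C) the usual procedure therefore gives the correct value but a policy that does not secure it.

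For the parameters \eqref{par} we have $\varphi=1.2$, $\psi=1.8$, $c_-=-0.8$ and $[z_1,z_2]=[2.25,6]$. Since $r_1=0.0375<r$, case (C) applies, and the game has no equilibrium when $x>6y$. The first entrance time guarantees only the fraction $(6y/x)^2$ of the value. All the relevant inequalities are strict, so non-existence persists on an open set of parameters in the model of \citet{AC}.

For an example of (B), let $\kappa=0$, $r=0.02$, $\mu_X=0.04$, $\mu_Y=0.08$, $\sigma_X^2=\sigma_Y^2=0.1$ and $\rho\in[-0.5,0.9]$. Then
\[
H_{a_1}(p)-r=0.01(p-2)(p-3),\qquad H_{a_2}(p)-r=0.15\big(p-\tfrac35\big)\big(p-\tfrac23\big).
\]
The stopping region is $1.5\le z\le2$. For $z>2$ the value is $y(z/2)^2$, while $\tau_\Gamma$ guarantees only $y(z/2)^{3/5}$. The rule from the proof of Theorem \ref{timing} guarantees the full value. It waits for the ratio to fall to $2$ as long as the realized correlation equals $0.9$, and it moves to a two-sided rule after a lower correlation has been observed.

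\section{Conclusions}

Under the bounds \eqref{bounds}, the value of a non-negative homogeneous payoff on two factors is the lower envelope of the positive solutions of one ordinary differential equation that dominate the payoff. This holds for every discount rate and for ambiguity about drifts, volatilities and correlation. For upper semicontinuous payoffs with finite value, first entrance into the stopping region is optimal on all bounded continuation intervals. On a half-line it is optimal exactly when the value follows the appropriate extreme solution. Some policy is optimal exactly when the same holds relative to the models that nature can use without being detected.

The proofs use the continuity of the paths and the fact that the ratio is one-dimensional. They do not cover jumps, three or more factors, or payoffs that are not homogeneous. It would be interesting to know whether undetectable deviations govern the existence of optimal policies in those settings too.

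\end{document}
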